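# No Benefit of Hindsight: The Efficiency Bound for Realized Principal Components in the Presence of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A realized principal component is the Itô integral of an eigenvector of the spot volatility matrix against the price. It is usually estimated by the gain of a portfolio whose weights are computed from past data. We ask how much this loses by ignoring later data, and show that it need lose nothing when the leverage effect is unknown. For general smooth weights and $n$ noisy observations, we construct a real-time portfolio with a feasible stable central limit theorem at rate $n^{1/8}$. In elliptic diffusion models we prove a Bernstein–von Mises theorem centered at its gain. This gives the exact efficiency bound over all estimators, including those that use the whole sample. The bound involves the matrix geometric mean of the inverse Fisher information and the unspanned volatility of volatility. Disclosing a single number, the covariation of weights and prices, allows the variance to be halved.

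**Keywords:** realized principal component, microstructure noise, leverage effect, convolution theorem, stable convergence.

## 1. Introduction

A covariance matrix is often estimated in order to be turned into weights, such as an eigenvector, a minimum-variance portfolio or a hedge ratio. When the matrix $c_t$ is the spot volatility of a price process $X$, the weights move, and they generate the stochastic integral
$$
\Pi=\int_0^1 g(c_t)^{\mathsf T}\,dX_t. \tag{1.1}
$$
If $g$ is an eigenvector, $\Pi$ is the realized principal component of Aït-Sahalia and Xiu [2].

Chen [1] develops inference from noisy data, at rate $n^{1/4}$, for time integrals $\int g(c_t)\,dt$. These include realized eigenvalues and eigenvectors. The component (1.1) is the subject of the empirical study in [1], where a portfolio based on lagged eigenvector estimates mimics it, but it lies outside the limit theory there. For the estimators of (1.1) in [2, 3] we know only of consistency results.

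A trader must use lagged weights, but a statistician holds the whole sample. Observations after time $t$ say as much about $c_t$ as those before it, and two-sided spot estimators are strictly better than one-sided ones [6, 7]. How much, then, does hindsight improve the estimation of $\Pi$?

To first order, it does not improve it at all. Theorem 1 gives a real-time estimator with rate $n^{1/8}$ and an explicit variance $V$. Theorem 2 shows that no estimator does better, even if the model is known up to an arbitrarily small smooth perturbation of the leverage coefficient. Theorem 3 identifies the cause: once the covariation of $g(c)$ and $X$ is disclosed, variance $V/2$ is attainable.

The mechanism is as follows. Add to $c_t$ a small multiple of an exponentially weighted sum of the returns *after* time $t$. Each weight becomes correlated with the next return, so $\Pi$ changes. Yet the differential of the added term is a multiple of $dX_t$ plus a drift. It can therefore be disguised as a change of leverage together with a shift of the Brownian motion that drives volatility.

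Several ingredients are known. Volatility filters that combine a score with a leverage term, and their Riccati equation, are due to Nelson and Foster [4, 5]; see [8] for recent bounds within a class of filters. The information in noisy data was found in [9, 10, 11], and our local estimators are those of [11]. A convolution theorem for time integrals without noise is in [12]. The rate $n^{1/8}$ also appears for estimators of the leverage effect [13, 14]. To our knowledge, none of these works gives a lower bound for (1.1).

The lower bound has three difficulties.

- *Anticipation.* The least favorable perturbation depends on future prices. We integrate by parts conditionally on the data, in the spirit of the van Trees inequality [16], and read the result as a Stein identity [17].
- *Leverage.* Prices and volatility share Brownian drivers, and the likelihood is not explicit. We approximate its block scores by Malliavin calculus, following [15], with bounds that tolerate a growing number of observations per block.
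- *Noise.* We reveal the efficient price at block ends, as in [9], and show that this adds negligible information.

Section 2 gives the model, Section 3 the estimator, Section 4 the theorems and Section 5 examples. Assumptions and proofs are in the appendices.

## 2. Setting

### 2.1 Signal

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product. On $[0,1]$,
$$
dX_t=b_t\,dt+\sigma_t\,dW_t,\qquad dc_t=b^{(c)}_t\,dt+\beta_t\sigma_t\,dW_t+\tau_t\,dB_t, \tag{2.1}
$$
where $\sigma_t=c_t^{1/2}$ and $W,B$ are independent Brownian motions. The map $\beta_t:\mathbb R^d\to\mathbb S$ is the leverage coefficient. The operator $Q_t=\tau_t\tau_t^*$ on $\mathbb S$ is the volatility of volatility that prices do not span. Unlike [1], we exclude jumps.

### 2.2 Noise and sampling

We observe $Y=(Y_0,\dots,Y_n)$, where
$$
Y_i=X_{i/n}+\gamma_{i/n}^{1/2}\chi_i
$$
and the $\chi_i$ are i.i.d., centered and standardized. The noise covariance $\gamma_t$ may be stochastic.

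The central limit theorem uses the nonparametric Assumption A. The lower bound uses Assumption D, under which the noise is Gaussian and $c_t$ is a function of an elliptic diffusion. Its leverage coefficient contains an unknown smooth function $\Theta$ drawn from a prior. Both assumptions are stated in Appendix A.

### 2.3 Notations

A star denotes an adjoint, $\mathbf I$ an identity, and $\partial g(c):\mathbb S\to\mathbb R^d$ the derivative of $g$. The variables $\mathcal N,\mathcal N'$ are standard normal, independent of each other and of everything else.

## 3. Methodology

We estimate $c$ on short blocks, filter these estimates with gains learned from the past, and trade on the filtered value. Put
$$
\varepsilon=n^{-1/4},\quad l=\lfloor\sqrt n\log n\rfloor,\quad \theta=l/\sqrt n,\quad h=l/n,\quad \rho=h/\varepsilon .
$$
For $0\le j<M=\lfloor n/l\rfloor$, block $j$ starts at $t_j=jh$ and consists of $Y_{jl},\dots,Y_{jl+l-1}$.

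### 3.1 Local estimators

Let $\bar Y_j$ be the mean of block $j$. Let $D_j$ be the mean of its last $\lfloor\sqrt n\rfloor$ observations minus the mean of its first $\lfloor\sqrt n\rfloor$. Let $\hat\gamma_j$ be half the average outer product of its $l-1$ increments. For $1\le k<l$, define
$$
S_{jk}=\sqrt{\frac2h}\sum_{i=1}^{l-1}\sin\frac{\pi ki}{l}\,(Y_{jl+i}-Y_{jl+i-1}),\qquad \mu_k=4n\sin^2\frac{\pi k}{2l}.
$$
For a pair $w=(a,a')$ of positive definite matrices, set
$$
\mathcal W_k(w)[x]=\frac1{2\theta}(a+\mu_ka')^{-1}x\,(a+\mu_ka')^{-1},\qquad \mathcal I_n(w)=\sum_k\mathcal W_k(w),
$$
$$
x_j(w)=\mathcal I_n(w)^{-1}\sum_k\mathcal W_k(w)\big[S_{jk}S_{jk}^{\mathsf T}-\mu_k\hat\gamma_j\big]. \tag{3.1}
$$
By Riemann summation and the bound $\mu_k\ge4k^2/\theta^2$, the operator $\mathcal I_n$ converges locally uniformly to the Fisher information
$$
\mathcal I(w)[x]=\frac1{2\pi}\int_0^\infty(a+u^2a')^{-1}x\,(a+u^2a')^{-1}\,du .
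$$

### 3.2 Pilot estimators

Let $\check c_j$ be the average of $x_i(\mathbf I,\mathbf I)$ over the $\lfloor1/\rho\rfloor$ blocks before block $j$. Put $m=\lfloor\varepsilon^{1/2}/h\rfloor$, and group the blocks into *epochs* of $m'=m\lfloor\varepsilon^{-3/8}\rfloor$ blocks.

Consider the epoch that starts at block $j_0$. Let $\tilde\Gamma$ be the realized covariance of $(\bar Y_{j-1},\check c_j)$ along the multiples of $m$ in $[j_0-m',j_0]$, divided by $m'h$. Throughout this epoch use
$$
\tilde w_j=(\check c_{j_0},\hat\gamma_{j_0-1}),\qquad \tilde\beta_j=\tilde\Gamma_{21}\tilde\Gamma_{11}^{-1},\qquad \tilde Q_j=\tilde\Gamma_{22}-\tilde\beta_j\tilde\Gamma_{12}.
$$
In the first two epochs, or if $\tilde w_j$ or $\tilde\Gamma_{11}$ is not positive definite, use the defaults $\tilde w_j=(\mathbf I,\mathbf I)$, $\tilde\beta_j=0$, $\tilde Q_j=\mathbf I$.

### 3.3 The portfolio

Given $(w,Q)$ and a function $f(r)$ on $[0,\infty)$, write
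$$
\mathcal M[f]=\mathcal I^{-1/2}f\big(\mathcal I^{1/2}Q\,\mathcal I^{1/2}\big)\mathcal I^{-1/2}.
$$
Thus $\mathcal M[1]=\mathcal I^{-1}$, $\mathcal M[r]=Q$ and $\mathcal M[f_1]\,\mathcal I\,\mathcal M[f_2]=\mathcal M[f_1f_2]$. For a ridge parameter $\kappa\ge0$, define the gain
$$
K=\mathcal M\big[\sqrt{r+\kappa}\,\big]\,\mathcal I .
$$
We write $\tilde K_j$ for its value at $(\tilde w_j,\tilde Q_j)$ and $K_t$ for its value at $(w_t,Q_t)$, where $w_t=(c_t,\gamma_t)$.

**Definition 1.** Start from $\hat c_1=x_0(\mathbf I,\mathbf I)$ and set
$$
\hat c_{j+1}=\hat c_j+\tilde\beta_jD_j+\rho\tilde K_j\big(x_j(\tilde w_j)-\hat c_j\big),\qquad
\hat\Pi^\kappa=\sum_{j=1}^{M-2}g(\hat c_j)^{\mathsf T}(\bar Y_{j+1}-\bar Y_j). \tag{3.2}
$$

The weight $g(\hat c_j)$ is known before block $j$ begins. So $\hat\Pi^\kappa$ is the gain from moving to that position in equal lots at the observed prices of block $j$.

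## 4. Asymptotics and Inference

### 4.1 Elements

For a process $\Sigma$ of operators on $\mathbb S$, put
$$
v(\Sigma)=\int_0^1\operatorname{tr}\big(\partial g(c_t)\,\Sigma_t\,\partial g(c_t)^*\,c_t\big)\,dt .
$$
With $\mathcal M$ evaluated at $(w_t,Q_t)$, define
$$
P=\mathcal M[\sqrt r],\qquad V=v(P),\qquad V^\kappa=v\Big(\mathcal M\Big[\frac{r+\kappa/2}{\sqrt{r+\kappa}}\Big]\Big). \tag{4.1}
$$
The operator $P$ solves $P\mathcal IP=Q$. It is the geometric mean of $\mathcal I^{-1}$ and $Q$. We have $V^0=V$ and $0\le V^\kappa-V\le\frac12\sqrt\kappa\,v(\mathcal I^{-1})$.

We also need the covariation of weights and prices, and the backward integral:
$$
\Lambda=\int_0^1\operatorname{tr}\big(\partial g(c_t)\beta_tc_t\big)\,dt,\qquad \Pi^+=\Pi+\Lambda .
$$

### 4.2 Central limit theorem and confidence intervals

**Theorem 1.** *Suppose Assumption A holds. Let $\kappa>0$, or let $\kappa=0$ with $Q_t$ nonsingular for all $t$. Then*
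$$
n^{1/8}(\hat\Pi^\kappa-\Pi)\longrightarrow\sqrt{V^\kappa}\,\mathcal N\quad\text{stably in law.}
$$
*Substituting the pilots in (4.1), and omitting the first two epochs, gives a consistent estimator $\hat V^\kappa$ of $V^\kappa$.*

On $\{V^\kappa>0\}$, normal confidence intervals with standard error $n^{-1/8}(\hat V^\kappa)^{1/2}$ are therefore asymptotically valid.

### 4.3 Efficiency

In Theorems 2 and 3, probabilities include the prior on $\Theta$. We write $\mathbb P_\Theta$ for the law with $\Theta$ fixed.

**Theorem 2.** *Suppose Assumption D holds. There is a sequence $\kappa_n\to0$ such that $\zeta_n=n^{1/8}(\hat\Pi^{\kappa_n}-\Pi)$ satisfies*
$$
\sup_\phi\Big|\mathbb E\,\phi\big(Y;\zeta_n,n^{1/8}\Pi^+,V\big)-\mathbb E\,\phi\big(Y;\sqrt V\mathcal N,n^{1/8}\Pi^+,V\big)\Big|\longrightarrow0 . \tag{4.2}
$$
*The supremum is over measurable $\phi$ that are $C^2$ in the last three arguments, with $\phi$ and these derivatives bounded by one. If $Q_t$ is nonsingular for all $t$, one can take $\kappa_n=0$.*

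The dependence of $\phi$ on the data is unrestricted. Hence (4.2) is a Bernstein–von Mises theorem in the weak topology: the posterior of $\Pi$ is asymptotically normal, with the portfolio gain as its center and variance $n^{-1/4}V$.

**Corollary 1.** *Suppose Assumption D holds, and let $T_n$ be any measurable functions of $Y$.*

*(a) Every weak limit point of $(n^{1/8}(T_n-\Pi),V)$ is the law of $(\sqrt V\mathcal N+\Upsilon,V)$ for some $\Upsilon$, with $\mathcal N$ independent of $(\Upsilon,V)$.*

*(b) For all $x,\delta>0$ and every integer $q\ge0$,*
$$
\limsup_n\ \inf_{\|\Theta\|_{C^q}\le\delta}\Big\{\mathbb P_\Theta\big(n^{1/8}|T_n-\Pi|\le x\big)-\mathbb P_\Theta\big(\sqrt V|\mathcal N|\le x\big)\Big\}\le0 .
$$

The competitor $T_n$ may know everything about the model except $\Theta$. By Theorem 1, the portfolio attains the bound when $Q$ is nonsingular. Otherwise it comes arbitrarily close as $\kappa\downarrow0$.

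### 4.4 The role of leverage

Let $\hat\Pi^+$ be minus the estimator $\hat\Pi^0$ computed from the reversed sample $Y_n,\dots,Y_0$.

**Theorem 3.** *Suppose Assumption D holds and $Q_t$ is nonsingular for all $t$. Then, in law and jointly with $V$,*
$$
n^{1/8}\big(\hat\Pi^0-\Pi,\ \hat\Pi^+-\Pi^+\big)\longrightarrow\sqrt V\,(\mathcal N,\mathcal N').
$$
*In particular, if $\Lambda$ is disclosed, $\frac12(\hat\Pi^0+\hat\Pi^+-\Lambda)$ estimates $\Pi$ with asymptotic variance $V/2$.*

Later data thus supply a second, independent measurement of equal precision. But it measures $\Pi+\Lambda$, and it says nothing more about $\Pi$ while $\Lambda$ is unknown. For the Stratonovich integral $\Pi+\Lambda/2$, the feasible estimator $\frac12(\hat\Pi^0+\hat\Pi^+)$ already has variance $V/2$.

## 5. Applications

### 5.1 PCA of high-frequency data

Let $g=q^k$ be a smooth choice of unit eigenvector for a simple eigenvalue $\lambda_k$. For the first component of a matrix with positive entries, the positive eigenvector is such a choice. Then
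$$
\partial q^k[x]=\sum_{i\ne k}\frac{(q^i)^{\mathsf T}x\,q^k}{\lambda_k-\lambda_i}\,q^i .
$$
If $d\ge2$ and $Q$ is nonsingular, then $V>0$. The realized component therefore cannot share the rate $n^{1/4}$ of the realized eigenvector.

For an explicit case, take $\gamma=\gamma_0\mathbf I$ and $\tau\,dB=\varsigma(c^{1/2}dB+dB^{\mathsf T}c^{1/2})$, where $\varsigma>0$ and $B$ is a matrix Brownian motion. The matrix $q^k(q^i)^{\mathsf T}+q^i(q^k)^{\mathsf T}$ is an eigenvector of both $Q$ and $\mathcal I^{-1}$. The eigenvalues are $2\varsigma^2(\lambda_k+\lambda_i)$ and $4\sqrt{\gamma_0\lambda_k\lambda_i}\,(\sqrt{\lambda_k}+\sqrt{\lambda_i})$. Whatever the leverage,
$$
V=\sqrt2\,\varsigma\gamma_0^{1/4}\int_0^1\sum_{i\ne k}\frac{\lambda_i(\lambda_k\lambda_i)^{1/4}\sqrt{(\lambda_k+\lambda_i)(\sqrt{\lambda_k}+\sqrt{\lambda_i})}}{(\lambda_k-\lambda_i)^2}\,dt .
$$

### 5.2 More examples

The theorems cover the normalized weights $q^1/\mathbf 1^{\mathsf T}q^1$ used in [1] and the minimum-variance weights $c^{-1}\mathbf 1/\mathbf 1^{\mathsf T}c^{-1}\mathbf 1$.

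For $d=1$, $b=0$ and $g(c)=c^{-1/2}$, the target is the driving Brownian motion $W_1$. The bound for recovering it is $V=2^{-1/2}\int_0^1\gamma_t^{1/4}c_t^{-5/4}Q_t^{1/2}\,dt$.

## 6. Conclusion

With unknown leverage, a realized principal component is estimated efficiently by a portfolio that can be run in real time. We have not treated jumps, nor proved that $V/2$ is optimal once $\Lambda$ is disclosed. The lower bound assumes Gaussian noise. The tuning was chosen for the proofs and has not been tested in finite samples.

## Appendix A. Assumptions

**Assumption A.**

- The signal is defined on a space with filtration $(\mathcal F_t)$, for which $(W,B)$ is a Brownian motion.
- The drifts are progressively measurable and locally bounded. The processes $\beta,\tau$ are adapted and continuous.
- The matrices $c_t,\gamma_t$ are positive definite, and $\gamma$ is a continuous Itô process with locally bounded coefficients.
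- The $\chi_i$ are i.i.d. and independent of $\mathcal F_1$, with mean zero, covariance $\mathbf I$ and finite eighth moment.
- The Borel function $g:\mathbb S\to\mathbb R^d$ is $C^2$ on an open set that almost surely contains the path of $c$.

**Assumption D.** Assumption A holds with $\gamma$ constant and $\chi_i$ Gaussian. Moreover $c_t=\mathsf c(Z_t)$, where $Z=(X,U)\in\mathbb R^{d+p}$ starts from a fixed point at time $-1$ and solves
$$
dX=b(Z)\,dt+\sigma(Z)\,dW,\qquad dU=a(Z)\,dt+\big(\ell(Z)+\Theta_t\big)\sigma(Z)\,dW+s(Z)\,dB .
$$
Here $\sigma=\mathsf c^{1/2}$ and $s$ is $p\times p$. The functions $b,a,\ell,s,\mathsf c$ are bounded with bounded derivatives of all orders. The matrices $\mathsf c$ and $ss^{\mathsf T}$ are uniformly positive definite.

The prior is
$$
\Theta_t=\sum_{N\ge2}\sum_{\nu=0}^{N-1}\alpha_N\,\psi_{N\nu}(t)\,\xi_{N\nu},
$$
with the following ingredients.

- The smooth function $\psi_{N\nu}$ has values in $[0,1]$ and compact support in $(\nu/N,(\nu+1)/N)$. It equals one on this interval outside a set of length $N^{-2}$.
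- The entries of the $p\times d$ matrices $\xi_{N\nu}$ are i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$. They are independent of $(W,B,\chi)$ and $\mathcal F_0$-measurable.
- The constants $\alpha_N>0$ satisfy $\sum_{N,\nu}\alpha_N\|\psi_{N\nu}\|_{C^q}<\infty$ for every $q$.

With $J=\partial_u\mathsf c$, we have $\tau=Js$ and $Q=Jss^{\mathsf T}J^*$. An example with nonsingular $Q$ is $\mathsf c(x,u)=\bar c+\delta\tanh(u)$, taken entrywise for $u\in\mathbb S$, with $\bar c$ positive definite and $\delta$ small.

## Appendix B. Preliminaries

Let $\mathcal G_j=\mathcal F_{t_j}\vee\sigma(\chi_i:i<jl)$, with conditional expectation $\mathbb E_j$. Write $\Delta_jX=X_{t_{j+1}}-X_{t_j}$. The symbol $O_q(a)$ denotes a variable with $L^q$ norm at most $Ca$, uniformly in $j$. We often use
$$
\rho=\theta\varepsilon,\qquad h=\theta\varepsilon^2=\rho^2/\theta,\qquad \varepsilon^2\ll h\ll\varepsilon .
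$$

### B.1 Localization

By stopping [18, §4.4.1], we assume that the coefficients and $c^{\pm1},\gamma^{\pm1}$ are bounded. The processes $\beta,\tau$ may then jump once, to zero. We make three further changes:

- We multiply $g$ by a cutoff, so that it is $C^2$ with compact support.
- We reset the pilots to their defaults when they leave a large compact set of admissible values.
- If $\kappa=0$, we raise the eigenvalues of $Q$ and $\tilde Q$ to a small fixed level when computing gains.

On an event of probability arbitrarily close to one, these changes leave the targets and variances unchanged. By Lemma 2 and (C.2) below, they also leave the estimator unchanged there, with probability tending to one. No stopping is needed under Assumption D.

For $\mathcal G_j$-measurable $f_j$ we now have
$$
\Big\|\sum_jf_j^{\mathsf T}\Delta_jX\Big\|_2^2\le Ch\sum_j\mathbb E|f_j|^2 . \tag{B.1}
$$

### B.2 Properties of the local and pilot estimators

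Let $S^0_{jk}$ be $S_{jk}$ computed from the frozen observations $\sigma_{t_j}W_{i/n}+\gamma_{t_j}^{1/2}\chi_i$. Define
$$
e_j(w)=\mathcal I_n(w)^{-1}\sum_k\mathcal W_k(w)\big[S^0_{jk}S^{0\,\mathsf T}_{jk}-c_{t_j}-\mu_k\gamma_{t_j}\big],\qquad e_j^\circ=e_j(w_{t_j}).
$$

**Lemma 1.** *For $\mathcal G_j$-measurable $w,w'$ in a compact set of positive definite pairs,*
$$
x_j(w)=c_{t_j}+e_j(w)+O_4(\sqrt h),\qquad \mathbb E_je_j(w)=0,
$$
$$
\mathbb E_j|e_j(w)|^4\le C\theta^{-2},\qquad \mathbb E_j|e_j(w)-e_j(w')|^4\le C\theta^{-2}|w-w'|^4 .
$$
*Moreover $\theta\,\mathbb E_j[e_j^\circ\otimes e_j^\circ]=\mathcal I(w_{t_j})^{-1}+o(1)$ uniformly.*

*Proof.* We have $|\mathcal W_k|\le C\theta^{-1}(1+\mu_k)^{-2}$, and the same bound holds for its derivative in $w$. Also $\sum_k(1+\mu_k)^{-1}\le C\theta$.

Summation by parts writes the noise in $S_{jk}$ as
$$
-\sqrt{2\mu_k/l}\,\sum_{i=0}^{l-1}\cos\frac{\pi k(i+1/2)}{l}\;\gamma^{1/2}_{t_j+i/n}\,\chi_{jl+i}.
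$$
Burkholder's inequality then gives
$$
S^0_{jk}=O_8\big(\sqrt{1+\mu_k}\big),\quad S_{jk}-S^0_{jk}=O_8\big(\sqrt{h(1+\mu_k)}\big),\quad \hat\gamma_j-\gamma_{t_j}=O_4(\sqrt h).
$$
This proves the expansion.

The sine and cosine systems are each orthonormal. Given $\mathcal G_j$, the $S^0_{jk}$ are therefore uncorrelated, with covariances $c_{t_j}+\mu_k\gamma_{t_j}$. So $e_j(w)$ is a centered quadratic form in independent standardized vectors. Its squared Hilbert–Schmidt norm is at most $C\sum_k|\mathcal W_k|^2(1+\mu_k)^2\le C/\theta$. Burkholder's inequality, applied twice, gives both moment bounds.

For Gaussian $\chi_i$, the conditional covariance of $e^\circ_j$ is exactly $(\theta\mathcal I_n)^{-1}$. The diagonal coefficients of the form in the $\chi_i$ are $O(1/l)$, so fourth cumulants add only $O(1/l)$. ∎

**Lemma 2.** *The pilots converge in probability to $(w_{t_j},\beta_{t_j},Q_{t_j})$, uniformly in $j$ outside the first two epochs. In the stopped model we also omit the epoch containing the stopping time and the next one.*

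*Proof.* By Lemma 1, $(\bar Y_{j-1},\check c_j)=(X_{t_j},c_{t_j})+O_4(\sqrt\varepsilon)$. The grid has mesh of order $\varepsilon^{1/2}$, so using the true values changes $\tilde\Gamma$ by $O_2(\varepsilon^{1/4})$.

There are of order $\varepsilon^{-3/8}$ increments per epoch. Hence $\tilde\Gamma$ is within $O_2(\varepsilon^{3/16})$ of the average, over the preceding epoch, of
$$
\begin{pmatrix}c&c\beta^*\\ \beta c&\beta c\beta^*+Q\end{pmatrix}.
$$
There are $O(\varepsilon^{-1/8})$ epochs. A union bound and continuity finish the proof. ∎

### B.3 Linear recursions

Call a triple $(K_j,\eta_j,G_j)$ *admissible* if the following hold.

- The gain $K_j$ is $\mathcal G_j$-measurable. It lies in a fixed compact set of operators with spectrum in $(0,\infty)$.
- The gain is constant on deterministic time intervals whose lengths, except perhaps the last, are uniformly $\gg\varepsilon$.
- The input $\eta_j$ is $\mathcal G_{j+1}$-measurable, with $\mathbb E_j\eta_j=0$ and $\eta_j=O_4(\sqrt h)$.
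- The map $G_j:\mathbb S\to\mathbb R^d$ is bounded and $\mathcal G_j$-measurable.

Define the *response* $R$ and the statistic $\mathcal Z$ by
$$
R_1=0,\quad R_{j+1}=(\mathbf I-\rho K_j)R_j+\eta_j,\qquad \mathcal Z(K,\eta,G)=\varepsilon^{-1/2}\sum_j\langle G_jR_j,\Delta_jX\rangle .
$$
For fixed $N$, put $j_\nu=\lfloor\nu M/N\rfloor$, and let $K^N_j=K_{t_{j_\nu}}$ for $j_\nu\le j<j_{\nu+1}$. Write $K^N_t$ for the limiting step function. Put $G^\circ_j=\partial g(c_{t_j})$.

**Lemma 3.** *For admissible triples and large $n$:*

*(a) For some $\lambda>0$, $|(\mathbf I-\rho K_{j-1})\cdots(\mathbf I-\rho K_i)|\le Ce^{-\lambda\rho(j-i)}$. Also $R_j=O_4(\sqrt\varepsilon)$ and $\mathcal Z=O_2(1)$. An arbitrary input of size $O_q(a)$ has response $O_q(a/\rho)$.*

*(b) For two triples,*
$$
\|\mathcal Z-\mathcal Z'\|_2^2\le C\sum_j\mathbb E|\eta_j-\eta_j'|^2+C\Big\{h\sum_j\mathbb E\big(|K_j-K'_j|^4+|G_j-G'_j|^4\big)\Big\}^{1/2}.
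$$

*(c) Suppose $\mathbb E_j[\eta_j\otimes\eta_j]=h(\Omega_{t_j}+o(1))$ uniformly, with $\Omega$ bounded and piecewise continuous. Then $\mathcal Z(K^N,\eta,G^\circ)\to v(\Sigma^N)^{1/2}\mathcal N$ stably, where*
$$
K^N_t\Sigma^N_t+\Sigma^N_tK_t^{N*}=\Omega_t .
$$

*Proof.* (a) For a constant gain, the exponential bound follows from the spectral condition and compactness. Each change of gain costs a constant factor. The intervals are long, so decreasing $\lambda$ absorbs these factors.

Group the inputs by interval. Apply Burkholder's inequality within each interval and the pathwise bound after it. Cauchy–Schwarz over the intervals then gives
$$
\|R_j\|_q^2\le C\sum_{i<j}e^{-\lambda\rho(j-i)}\|\eta_i\|_q^2,\qquad q=2,4. \tag{B.2}
$$
The remaining claims follow from $h/\rho=\varepsilon$, (B.1) and the triangle inequality.

(b) The difference $R-R'$ is the response, with gain $K$, to $(\eta_j-\eta'_j)+\rho(K'_j-K_j)R'_j$. Use (B.2) for the first part and Young's convolution inequality, pathwise, for the second. This gives
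$$
\sum_j\mathbb E|R_j-R'_j|^2\le \frac C\rho\sum_j\mathbb E|\eta_j-\eta_j'|^2+C\sum_j\mathbb E\big(|K_j-K'_j|^2|R'_j|^2\big).
$$
Now apply (B.1), Cauchy–Schwarz and (a).

(c) Let $\bar R_t=\varepsilon^{-1/2}R_j$ on $[t_j,t_{j+1})$. Fix a closed interval $E$ inside some $(\nu/N,(\nu+1)/N)$, and let $K$ be the gain there. Summing the recursion over $E$ gives $K\int_E\bar R_t\,dt=O_p(\sqrt\varepsilon)$. Summing its tensor square shows that $\Sigma_E=\int_E\bar R_t\otimes\bar R_t\,dt$ satisfies
$$
K\Sigma_E+\Sigma_EK^*=\sum_{t_j\in E}\eta_j\otimes\eta_j+o_p(1)=\int_E\Omega_t\,dt+o_p(1).
$$
Here the cross terms form a martingale of size $O_2(\sqrt\varepsilon)$, and $\rho^2\sum_j|R_j|^2=O_p(\rho)$.

The process $\bar R$ is bounded in $L^4(dt\otimes d\mathbb P)$. By approximation with step processes, both limits extend to integrals against bounded measurable processes. Thus the drift of $X$ contributes $o_p(1)$ to $\mathcal Z$.

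The rest of $\mathcal Z$ is a Brownian integral in the filtration $\mathcal F_t\vee\sigma(\chi_i:i\ge0)$. Its covariation with $W$ tends to zero. Its quadratic variation tends to a continuous process with terminal value $v(\Sigma^N)$. These two conditions imply the stated stable convergence [19, Theorem IX.7.3]. ∎

## Appendix C. Derivation for Theorem 1

Put
$$
\tilde\eta_j=\rho\tilde K_je_j(\tilde w_j)+(\tilde\beta_jD_j-\Delta_jc)-\mathbb E_j(\tilde\beta_jD_j-\Delta_jc).
$$
The conditional mean here is $O(h)$. By (3.2) and Lemma 1,
$$
\hat c_{j+1}-c_{t_{j+1}}=(\mathbf I-\rho\tilde K_j)(\hat c_j-c_{t_j})+\tilde\eta_j+O_4(\rho\sqrt h).
$$
Let $\tilde R$ be the response to $\tilde\eta$ with gain $\tilde K$. Lemma 3(a) yields
$$
\hat c_j-c_{t_j}=\tilde R_j+\varrho_j,\qquad |\varrho_j|\le Ce^{-\lambda\rho j}|\hat c_1-c_{t_1}|+O_4(\sqrt h). \tag{C.1}
$$
Since $\hat c_1-c_{t_1}=O_4(\theta^{-1/2})$, we have $h\sum_j\mathbb E|\varrho_j|^2\le C(\varepsilon/\theta+h)=o(\varepsilon)$. Since $\sum_j\mathbb E|\tilde R_j|^4\le C/\theta$, we also have
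$$
\max_j|\hat c_j-c_{t_j}|\xrightarrow{\ \mathbb P\ }0 . \tag{C.2}
$$

**Linearization.** Write $\bar Y_j=X_{t_j}+u_j$. Then $|\mathbb E_ju_j|+\mathbb E_j|u_j|^2\le Ch$. By summation by parts, the $u_j$ contribute
$$
-\sum_j\big(g(\hat c_j)-g(\hat c_{j-1})\big)^{\mathsf T}u_j+O_2(\sqrt h)
$$
to $\hat\Pi^\kappa$. This is $O_2(\sqrt h)$, because $\hat c_j-\hat c_{j-1}$ is $\mathcal G_j$-measurable and $O_2(\sqrt h)$.

Also $\Pi=\sum_jg(c_{t_j})^{\mathsf T}\Delta_jX+O_2(\sqrt h)$, and
$$
|g(\hat c_j)-g(c_{t_j})-G^\circ_j\tilde R_j|\le C(|\tilde R_j|^2+|\varrho_j|).
$$
By (B.1),
$$
\zeta^\kappa_n:=\varepsilon^{-1/2}(\hat\Pi^\kappa-\Pi)=\mathcal Z(\tilde K,\tilde\eta,G^\circ)+o(1)\quad\text{in }L^2. \tag{C.3}
$$

**Removing the pilots.** Define
$$
\eta^\circ_j=\rho K_{t_j}e^\circ_j-\tau_{t_j}\Delta_jB .
$$
We have $D_j-\Delta_jX=O_4(\varepsilon)$ and $\varepsilon^2=o(h)$. Lemmas 1 and 2 and bounded convergence therefore give $\sum_j\mathbb E|\tilde\eta_j-\eta_j^\circ|^2\to0$. By Lemma 3(b), whose constants do not depend on $N$,
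$$
\lim_{N\to\infty}\limsup_n\big\|\zeta_n^\kappa-\mathcal Z(K^N,\eta^\circ,G^\circ)\big\|_2=0 . \tag{C.4}
$$

**The variance.** Given $\mathcal G_j$, the variables $e_j^\circ$ and $\Delta_jB$ are independent. So Lemma 3(c) applies with $\Omega=K\mathcal I^{-1}K^*+Q$. As $N\to\infty$, $\Sigma^N$ converges boundedly, for almost every $t$, to the solution of $K\Sigma+\Sigma K^*=\Omega$. Where the localization is inactive,
$$
\Omega=\mathcal M[f]\quad\Longrightarrow\quad\Sigma=\mathcal M\Big[\frac{f}{2\sqrt{r+\kappa}}\Big]. \tag{C.5}
$$
Here $f=2r+\kappa$, so $v(\Sigma)=V^\kappa$. Together with (C.4), this proves the stable convergence. Consistency of $\hat V^\kappa$ follows from Lemma 2. ∎

If $Q$ is nonsingular, the eigenvalue floor of B.1 can be imposed for all $\kappa\in[0,1]$. Then (C.3) and Lemma 3(b) also give
$$
\lim_{\kappa\downarrow0}\limsup_n\mathbb P\big(|\zeta_n^\kappa-\zeta_n^0|>x\big)=0\qquad(x>0). \tag{C.6}
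$$

## Appendix D. Derivation for Theorem 2

### D.1 Scores of one block

Write $\tilde O(a)$ for a quantity whose $L^q$ norm is at most $C_q\theta^{C_q}a$ for every $q$. Recall that $\theta\sim\log n$.

**Lemma 4.** *Given $\xi$ and $Z_{t_j}=(x,u)$, the vector $(\Delta_jZ,Y_{jl},\dots,Y_{jl+l-1})$ has a density $p_j$ that is $C^1$ in $(\Delta_jU,u,\xi_{N\nu})$. Its gradients in these variables are $p_j\mathsf s^1_j$, $p_j\mathsf s^2_j$ and $p_j\mathsf s^3_j$. With coefficients evaluated at $t_j$,*
$$
\begin{aligned}
\mathsf s_j^1&=-h^{-1}s^{-\mathsf T}\Delta_jB+\tilde O(1),\\
\mathsf s_j^2&=\theta J^*\mathcal I_ne_j^\circ+O_q(1)\quad\text{for every }q,\\
\mathsf s_j^3&=\alpha_N\psi_{N\nu}(t_j)\,h^{-1}s^{-\mathsf T}\Delta_jB\,(\sigma\Delta_jW)^{\mathsf T}+\tilde O(\sqrt h).
\end{aligned}
$$
*All three scores have conditional mean zero. Moreover $\mathbb E_j[\mathsf s^1_j\Delta_jX^{\mathsf T}]=0$ and $\mathbb E_j[\mathsf s^2_j\Delta_jX^{\mathsf T}]=O(h)$.*

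*Proof.* **Rescaling.** Let $\bar Z_t=h^{-1/2}(Z_{t_j+th}-Z_{t_j})$ for $t\in[0,1]$. Up to an affine map that does not involve $(u,\xi)$, the vector in the lemma is
$$
\Phi=\Big(\bar Z_1,\ \big(\chi_{jl+i}+\sqrt h\,\gamma^{-1/2}\bar X_{i/l}\big)_{0\le i<l}\Big).
$$
Let $\omega$ be the isonormal Gaussian process formed by the rescaled $(W,B)$ and these $\chi$'s. Let $D$ and $\boldsymbol\delta$ be its Malliavin derivative and divergence. A dot denotes differentiation in one coordinate of $(u,\xi_{N\nu})$.

Freezing the diffusion coefficient and dropping the drift gives $\Phi=T\omega+\mathsf R$, with $T$ linear and deterministic. The rescaled drift is $O(\sqrt h)$, and so are all space derivatives of the rescaled coefficients. Their variation in time is $O(h)$. By the Burkholder–Gronwall estimates for Malliavin derivatives [20, §2.2], the freezing error in $\bar Z_t$ and its dot derivative are $O(\sqrt h)$ in every Sobolev norm, uniformly in $t$. Since $lh=\theta^2$,
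$$
\|\mathsf R\|_{k,q}+\|\dot{\mathsf R}\|_{k,q}\le C_{k,q}\,\theta\sqrt h,\qquad \|T\|_{\rm op}+\|\dot T\|_{\rm HS}\le C\theta . \tag{D.1}
$$

**Integration by parts.** The derivative of $\Phi$ has the block form
$$
D\Phi=\begin{pmatrix}F_1&0\\F_2&\mathbf I\end{pmatrix},\qquad \|F_2\|_{\rm HS}=\tilde O(1).
$$
Uniform ellipticity and the moment bounds for the inverse flow give $(F_1F_1^*)^{-1}=O_q(1)$ for all $q$. With $F_1^+=F_1^*(F_1F_1^*)^{-1}$, the map $(y,y')\mapsto(F_1^+y,\ y'-F_2F_1^+y)$ is a right inverse of $D\Phi$. Hence $\Gamma=D\Phi\,D\Phi^*$ satisfies $\|\Gamma^{-1}\|_{\rm op}=\tilde O(1)$. The same argument bounds $(TT^*)^{-1}$.

For a random vector $\Psi$, put $H(\Psi)=\boldsymbol\delta(D\Phi^*\Gamma^{-1}\Psi)$. Then, for smooth test functions $f$,
$$
\mathbb E\langle\nabla f(\Phi),\Psi\rangle=\mathbb E[f(\Phi)H(\Psi)],\qquad \|H(\Psi)\|_q\le C_q\theta^{C_q}\|\Psi\|_{1,2q}. \tag{D.2}
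$$
The bound follows from Meyer's inequality $\|\boldsymbol\delta(\cdot)\|_q\le C_q\|\cdot\|_{1,q}$ [20, §1.5]. The product rule involves only the operator norms of $D\Phi$ and $\Gamma^{-1}$ and the Hilbert–Schmidt norm of $D^2\Phi=D^2\mathsf R$. No factor of the dimension appears.

Iterating (D.2) shows that the characteristic function of $\Phi$ and its parameter derivatives decay rapidly. This gives the smooth density.

**Comparison with Gaussian scores.** Put $T^+=T^*(TT^*)^{-1}$. For a unit vector $y$ we have $y=D\Phi[T^+y]-D\mathsf R[T^+y]$. Therefore
$$
\mathbb E\langle\nabla f(\Phi),y\rangle=\mathbb E\Big[f(\Phi)\Big\{y^{\mathsf T}(TT^*)^{-1}T\omega-H(D\mathsf R[T^+y])\Big\}\Big]. \tag{D.3}
$$
For a parameter derivative, put $L=T^+\dot T$, $\mathsf p=T^+T$ and $L'=L-(\mathbf I-\mathsf p)L^*$. Then $TL'=\dot T$, so the derivative of $\mathbb Ef(\Phi)$ is
$$
\mathbb E\Big[f(\Phi)\Big\{\boldsymbol\delta(L'\omega)+H\big(\dot{\mathsf R}-D\mathsf R[L'\omega]\big)\Big\}\Big]. \tag{D.4}
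$$
The operator $L'-\mathsf pL\mathsf p$ is antisymmetric. Thus $\boldsymbol\delta(L'\omega)$ is a centered quadratic form in $T\omega$ alone. Its matrix $(T^+)^*LT^+$ has Hilbert–Schmidt norm $\tilde O(1)$.

In both (D.3) and (D.4), the $H$ term is $\tilde O(\sqrt h)$ by (D.1) and (D.2). The leading term is a function of $T\omega$, and it changes by $\tilde O(\sqrt h)$ when $T\omega$ is replaced by $\Phi$. The scores are the conditional expectations of the braces given $\Phi$, with a minus sign for (D.3). Taking $\mathsf R=0$ identifies the leading terms with the Gaussian scores. Hence each score of $\Phi$ equals the corresponding score of $T\omega$, up to $\tilde O(\sqrt h)$.

**The Gaussian scores.** In the frozen model, $\Delta_jU=(\ell+\Theta)\Delta_jX+s\Delta_jB$, and $\Delta_jB$ is independent of the prices and observations. This conditional density gives the formulas for $\mathsf s^1_j$ and $\mathsf s^3_j$. It contributes $O_q(1)$ to $\mathsf s^2_j$.

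The rest of $\mathsf s^2_j$ is $J^*\mathsf g$, where $\mathsf g$ is the score for $c$ from $\Delta_jX$ and the observations. The score from the $S^0_{jk}$ alone is $\theta\mathcal I_ne_j^\circ$. It is a conditional expectation of $\mathsf g$, and its covariance is $\theta\mathcal I_n$.

Given both endpoints of $X$, the first observation is pure noise. The other $l-1$ observations form a Brownian bridge plus noise. Their sine coefficients are independent with covariances $c/\mu_k+\gamma$, so they also carry information exactly $\theta\mathcal I_n$.

The covariance of $\mathsf g$ therefore exceeds $\theta\mathcal I_n$ only by the bounded information in $\Delta_jX$. Hence $\mathsf g-\theta\mathcal I_ne^\circ_j=O_2(1)$. This difference is a Gaussian quadratic form, so the bound holds in every $L^q$.

Finally, take $f=1$ and $f=\Delta_jX$ in (D.3) and (D.4). The last claims follow, since $\partial_u\mathbb E_j\int_{t_j}^{t_{j+1}}b(Z_t)\,dt=O(h)$. ∎

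### D.2 The anticipating perturbation

Fix $\kappa\in(0,1]$ and $N$. Condition on all prior coefficients except $\xi_{N0},\dots,\xi_{N,N-1}$; the bounds below are uniform in their values. Define $A_t=ss^{\mathsf T}J^*(K_t^*)^{-1}$, a bounded continuous function of $Z_t$. It satisfies
$$
K_tA_t^*=Jss^{\mathsf T},\qquad JA_t=\mathcal M\big[r/\sqrt{r+\kappa}\,\big]. \tag{D.5}
$$

On the $\nu$th interval, let $K,A,G$ be the values of $K_t,A_t,\partial g(c_t)$ at $t_{j_\nu}$. Put $G_j^N=\psi_{N\nu}(t_j)G$, and solve backwards
$$
y_{j_{\nu+1}}=0,\qquad y_j=(\mathbf I-\rho K^*)y_{j+1}+G_j^{N*}\Delta_jX . \tag{D.6}
$$
Since $\psi_{N\nu}$ vanishes near the ends of the interval, $y_{j_\nu}$ is exponentially small in $1/\varepsilon$ in every $L^q$. We omit terms containing it. For any input $\eta$ with response $R$ under $K^N$, telescoping $\langle R_j,y_j\rangle$ then gives
$$
\sum_j\langle\eta_j,y_{j+1}\rangle=\sum_j\langle G^N_jR_j,\Delta_jX\rangle . \tag{D.7}
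$$

Regard $\big((\xi_{N\nu})_\nu,(Z_{t_j})_{j\le M},Y\big)$ as coordinates. Let $\mathcal D$ be differentiation in the direction
$$
\mathcal DU_{t_j}=\sqrt\varepsilon\,Ay_j\quad(j_\nu<j<j_{\nu+1}),\qquad \mathcal D\xi_{N\nu}=-\sqrt\varepsilon\,\alpha_N^{-1}AG^* .
$$
All other coordinates stay fixed, including $Y$, the $X_{t_j}$ and the $Z_{t_{j_\nu}}$. The direction depends only on fixed coordinates.

By the Markov property, the joint density is the prior times $\prod_jp_j$, times factors for $Z_0$ and the observations from time $t_M$ onward. For large $n$, these last factors do not move. Integration by parts therefore gives
$$
\mathbb E[\mathcal DF+F\mathcal S]=0 \tag{D.8}
$$
for bounded $F$ that is $C^1$ in the moving coordinates and has integrable $\mathcal DF$. Here
$$
\mathcal S=\sum_j\Big\{\langle\mathsf s_j^1,\mathcal D\Delta_jU\rangle+\langle\mathsf s^2_j,\mathcal DU_{t_j}\rangle+\langle\mathsf s_j^3,\mathcal D\xi_{N\nu}\rangle\Big\}+O_2(\sqrt\varepsilon).
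$$
The last term is the score of the prior, which has finite Fisher information.

Define the Riemann sums
$$
\Pi_n=\sum_jg(c_{t_j})^{\mathsf T}\Delta_jX,\qquad \Pi_n^+=\sum_jg(c_{t_{j+1}})^{\mathsf T}\Delta_jX .
$$
They are within $O_2(\sqrt h)$ of $\Pi$ and $\Pi^+$, since $g(c)$ is an Itô process with bounded coefficients.

**Lemma 5.** *With $C_0$ independent of $\kappa$,*
$$
\limsup_N\limsup_n\ \mathbb E\Big(|\mathcal S-\zeta^\kappa_n|+|\varepsilon^{-1/2}\mathcal D\Pi_n-V|+|\varepsilon^{-1/2}\mathcal D\Pi_n^+|\Big)\le C_0\kappa^{1/4}.
$$

*Proof.* **The score.** By (D.6), $y_{j+1}-y_j=\rho K^*y_{j+1}-G_j^{N*}\Delta_jX$. Hence
$$
\mathcal S=\varepsilon^{-1/2}\sum_j\langle\eta_j^S,y_{j+1}\rangle+\sqrt\varepsilon\sum_jd_j+O_2(\sqrt\varepsilon),
$$
where
$$
\eta^S_j=hKA^*\mathsf s_j^1+\varepsilon(\mathbf I-\rho K)A^*\mathsf s_j^2,
$$
$$
d_j=\langle\mathsf s^2_j-\mathsf s^1_j,\,AG_j^{N*}\Delta_jX\rangle-\alpha_N^{-1}\langle\mathsf s_j^3,AG^*\rangle .
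$$

By Lemma 4, the leading terms of $\mathsf s^1_j$ and $\mathsf s^3_j$ cancel in $d_j$. This is the step that uses the unknown leverage. What remains satisfies $d_j=\tilde O(\sqrt h)$ and $\mathbb E_jd_j=O(h)$, with constants depending on $N$. Therefore $\sqrt\varepsilon\sum_jd_j\to0$ in $L^2$. By (D.7),
$$
\mathcal S=\mathcal Z(K^N,\eta^S,G^N)+o(1)\quad\text{in }L^2 .
$$

Lemma 4 also shows that, up to $o(\sqrt h)$ in $L^4$,
$$
\eta_j^S=-KA^*s_{t_j}^{-\mathsf T}\Delta_jB+\rho\,(J_{t_j}A)^*\,\mathcal I(w_{t_j})\,e^\circ_j .
$$
Put $\eta^\kappa_j=\rho\,\mathcal M[\kappa/\sqrt{r+\kappa}]\,\mathcal I\,e_j^\circ$, with coefficients at $t_j$. By (D.5) and continuity,
$$
\lim_N\limsup_n\sum_j\mathbb E|\eta_j^S-\eta_j^\circ+\eta_j^\kappa|^2=0 .
$$
Lemma 3(b) and (C.4) now show that $\mathcal S-\zeta^\kappa_n+\mathcal Z(K^N,\eta^\kappa,G^\circ)$ tends to zero in $L^2$ in the same iterated limit.

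Apply Lemma 3(c) to the last statistic, with $\Omega=\mathcal M[\kappa^2/(r+\kappa)]$. By (C.5), its limiting conditional variance tends, as $N\to\infty$, to
$$
v\Big(\mathcal M\Big[\frac{\kappa^2}{2(r+\kappa)^{3/2}}\Big]\Big)\le\tfrac12\sqrt\kappa\,v(\mathcal I^{-1}).
$$
The statistic is bounded in $L^2$, hence uniformly integrable. This bounds the first term of the lemma.

**The targets.** Put $H_j=\partial g(c_{t_j})J_{t_j}A$. Then
$$
\varepsilon^{-1/2}\mathcal D\Pi^+_n=\sum_j\langle H_{j+1}^*\Delta_jX,\,y_{j+1}\rangle,
$$
$$
\varepsilon^{-1/2}\mathcal D\Pi_n=\sum_j\langle(\mathbf I-\rho K)H_j^*\Delta_jX,\,y_{j+1}\rangle+\sum_j\langle H_jG_j^{N*}\Delta_jX,\Delta_jX\rangle .
$$
In the two sums containing $y_{j+1}$, the inputs are $\mathcal G_{j+1}$-measurable and $O_4(\sqrt h)$, with conditional mean $O(h)$. Their responses are $O_4(\sqrt\varepsilon)$ by Lemma 3(a). By (D.7) and (B.1), both sums are $O_2(\sqrt\varepsilon)$.

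The remaining sum is a weighted realized covariance. In the iterated limit it converges in $L^1$ to $v(\mathcal M[r/\sqrt{r+\kappa}])$, by (D.5). This is within $\sqrt\kappa\,v(\mathcal I^{-1})$ of $V$. ∎

### D.3 The Stein identity

Let $V_N$ be the Riemann sum for $V$ at the times $t_{j_\nu}$. It is a function of fixed coordinates, and $\lim_N\limsup_n\mathbb E|V_N-V|=0$.

Given $\phi$, let $\mathbb E_{\mathcal N}$ integrate over $\mathcal N$ only, and define
$$
f(z,z')=-\int_0^1\mathbb E_{\mathcal N}\,\partial_z\phi\Big(Y;\ uz+\sqrt{(1-u^2)V_N}\,\mathcal N,\ z',\ V_N\Big)\,du .
$$
This is the Ornstein–Uhlenbeck solution of Stein's equation
$$
V_N\,\partial_zf-zf=\phi(Y;z,z',V_N)-\mathbb E_{\mathcal N}\,\phi\big(Y;\sqrt{V_N}\,\mathcal N,z',V_N\big). \tag{D.9}
$$
The function $f$ and its first derivatives are bounded by one.

Apply (D.8) to $F=f(z,z')$ at $z=\varepsilon^{-1/2}(\hat\Pi^\kappa-\Pi_n)$ and $z'=\varepsilon^{-1/2}\Pi_n^+$. Since $\mathcal D\hat\Pi^\kappa=0$,
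$$
\big|\mathbb E[V_N\partial_zf-zf]\big|\le\mathbb E\Big(|\mathcal S-z|+|\varepsilon^{-1/2}\mathcal D\Pi_n-V_N|+|\varepsilon^{-1/2}\mathcal D\Pi_n^+|\Big).
$$
The right side does not depend on $\phi$. Since $\phi$ is Lipschitz, we may replace $(z,z',V_N)$ by $(\zeta_n^\kappa,n^{1/8}\Pi^+,V)$ on the right side of (D.9).

By Lemma 5, the supremum in (4.2), computed with $\zeta_n^\kappa$, has upper limit at most $C_0\kappa^{1/4}$. Removing the cutoff of $g$ adds a term that can be made arbitrarily small, independently of $\kappa$. So the upper limit tends to zero as $\kappa\downarrow0$, and a diagonal argument gives $\kappa_n$. If $Q$ is nonsingular, (C.6) permits $\kappa_n=0$. ∎

## Appendix E. Derivation for Corollary 1 and Theorem 3

**Corollary 1.** Write $n^{1/8}(T_n-\Pi)=\zeta_n+\Upsilon_n$, where $\Upsilon_n=n^{1/8}(T_n-\hat\Pi^{\kappa_n})$ is a function of $Y$. For $f\in C_b^2$, (4.2) gives
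$$
\mathbb Ef(\zeta_n+\Upsilon_n,V)-\mathbb Ef(\sqrt V\mathcal N+\Upsilon_n,V)\to0 .
$$
Along a subsequence on which the estimation error converges, $\Upsilon_n$ is tight. A further subsequence gives (a).

For (b), take $x'>x$ and a smooth $f$ between the indicators of $[-x,x]$ and $[-x',x']$. Shifting a centered normal law cannot increase the mass of a symmetric interval. Letting $x'\downarrow x$, we obtain
$$
\limsup_n\mathbb P\big(n^{1/8}|T_n-\Pi|\le x\big)\le\mathbb P\big(\sqrt V|\mathcal N|\le x\big).
$$
Scale the $\alpha_N$ so that the prior is supported in $\{\|\Theta\|_{C^q}\le\delta\}$. The infimum in (b) is at most the prior average. ∎

**Theorem 3.** Fix $\Theta$. Let $\mathsf b$ and $\mathsf a$ be the drift and the diffusion covariance of $Z$. Because $Z$ starts at time $-1$, its density $\pi_t(z)$ is smooth and positive for $t\in[0,1]$.

By the time-reversal theorem [21], $Z_{1-t}$ is a diffusion with covariance $\mathsf a$ and drift $-\mathsf b+\pi^{-1}\operatorname{div}(\mathsf a\pi)$, both evaluated at time $1-t$. This drift is continuous. The reversed model therefore satisfies Assumption A, with the same $V$. Riemann sums show that its Itô integral is $-\Pi^+$.

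Theorem 1 gives $n^{1/8}(\hat\Pi^+-\Pi^+)\to\sqrt V\mathcal N'$ jointly with $V$. By bounded convergence, this persists after averaging over $\Theta$. Now apply (4.2) with $\kappa_n=0$ and
$$
\phi(Y;z,z',v)=f\big(z,\ n^{1/8}\hat\Pi^+-z',\ v\big),\qquad f\in C^2_b .
$$
This yields the joint limit. The last assertion follows by averaging the two coordinates. ∎
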